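\documentclass[12pt]{article}
\usepackage[margin=1.35in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage{microtype}
\usepackage{lmodern}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\title{The least number of visible observables of a super-linearizable system: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A super-linearization represents a nonlinear control system as an affine one by adjoining finitely many observables to its state. An observable is visible if it enters the equations for the original state. Belabbas proved that a super-linearizable system has a super-linearization in reduced visible form, and that the rank of the $G$-matrix of any such form is the least possible number of visible observables. We give a self-contained proof of about one page, which consists of a dimension count and a single affine change of variables. It identifies the minimum as the dimension of the span of the entries of the nonlinear part of the drift, and attains it without adding any observable.
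\end{abstract}

\section{Introduction}

Let $f$ and $g$ be smooth vector fields on $\R^n$. The control system
\begin{equation}\label{eq:sys}
\dot x=f(x)+ug(x)
\end{equation}
is {\em super-linearizable} if its trajectories can be generated by an affine system whose state is $x$ together with finitely many further variables. The initial values of these variables are functions of the initial state, called observables. This is a finite-dimensional version of the linearizations of Koopman~\cite{koopman} and Carleman~\cite{carleman}; see~\cite{brunton} for its use in control.

The following example, which has $g=0$, is taken from~\cite{belabbas}:
$$
\begin{cases}
\dot x_1=-x_1+x_2+x_2^2+x_2^3\\
\dot x_2=x_2.
\end{cases}
$$
The choices $y=(x_2^2,\,x_2^3)$ and $y'=(x_2^2+x_2^3,\,x_2^3)$ lead, respectively, to
$$
\begin{cases}
\dot x_1=-x_1+x_2+y_1+y_2\\
\dot x_2=x_2\\
\dot y_1=2y_1\\
\dot y_2=3y_2
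\end{cases}
\qquad\mbox{and}\qquad
\begin{cases}
\dot x_1=-x_1+x_2+y_1'\\
\dot x_2=x_2\\
\dot y_1'=2y_1'+y_2'\\
\dot y_2'=3y_2'.
\end{cases}
$$
On the left, both observables enter the equations for $x$ and are called {\em visible}. On the right, one is visible and the other is {\em hidden}. We pass from left to right by making the whole nonlinear part of $f$ a coordinate.

Belabbas~\cite[Theorem~3]{belabbas} determined the least number of visible observables of any super-linearizable system. His proof, the only one we know of, transforms a super-linearization three times: it removes the constant and linear terms of the observables, adjoins new observables obtained by factoring the so-called $G$-matrix, and deletes linearly dependent visible observables~\cite[Propositions~6, 4 and~8]{belabbas}. The last two steps change the state space, and each is justified by a conjugacy of flows. The rank of the $G$-matrix is tracked through the three steps, and is then shown to be the same for all reduced visible forms~\cite[Proposition~9]{belabbas}.

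We show that the step taken in the example suffices in general. Let $r$ be the dimension of the span of the entries of the nonlinear part of $f$. A dimension count shows that at least $r$ observables are visible. To attain the bound, we make a basis of this span into coordinates, and then read the equation for $\dot x$ off $f$ instead of transforming the old one. The state space is unchanged, so there is no elimination to justify. Since $r$ is defined from $f$ alone, there is also no need to compare reduced forms with one another.

Several ingredients come from~\cite{belabbas}, and we reprove what we use. Identities~\eqref{eq:form} and~\eqref{eq:Gy} below are in Theorem~1 and Corollary~2 there. Our change of variables is a composite of those in Lemma~2 and Proposition~6 there, and our factorization of the nonlinear part of $f$ is modeled on that of the $G$-matrix in Proposition~4. The equality case of our dimension count is a direct form of the argument for Proposition~9. What differs is the choice of coordinates and the rewriting of the equation for $\dot x$.

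Among related works, Shang, Haseli, Cort\'es and Zheng~\cite[Lemma~4]{shang} use an invertible change of observables for a similar purpose, namely to make a discrete-time Koopman lifting contain the state. Super-linearizability can also be characterized through iterated Lie derivatives (see~\cite{cfi} and~\cite[Remark~1]{belabbaschen}); we do not need such a criterion. Ko and Belabbas~\cite{ko} study invariants of super-linearizations and the least {\em total} number of observables. We know that paper only from the account in~\cite{yinchen}, and so claim no priority for the refinements in Theorem~\ref{th:r}. Our contribution is the proof.

\paragraph*{Notation and conventions}
We write $(f,g)$ for system~\eqref{eq:sys}. The {\em nonlinear part} of a smooth map $h:\R^n\to\R^k$, with Jacobian $dh$, is
$$
\hat h(x):=h(x)-h(0)-dh(0)x.
$$
We say that $h$ has {\em no constant or linear term} if $h(0)=0$ and $dh(0)=0$, that is, if $h=\hat h$. The map $\hat h$ always has this property. Spans and linear independence of functions are over $\R$. Controls range over any fixed class of locally integrable functions that contains the constants, and differential equations hold for almost every $t$. Matrices may have no rows or no columns.

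\section{Statement of the main results}

The two definitions below are those of~\cite{belabbas}, written in block form.

\begin{definition}[Super-linearization]
A {\em super-linearization} of $(f,g)$ consists of a smooth map $p:\R^n\to\R^m$, with $m\ge 0$, and an affine system on $\R^n\times\R^m$ with constant coefficients,
\begin{equation}\label{eq:lift}
\begin{cases}
\dot x=Ax+Gy+Bu+D\\
\dot y=Hx+My+Cu+E,
\end{cases}
\end{equation}
with the following property. For every $x_0\in\R^n$ and every control $u$, the $x$-component of the solution of~\eqref{eq:lift} starting at $(x_0,p(x_0))$ equals the solution of~\eqref{eq:sys} starting at $x_0$, for as long as the latter exists. The entries $p_1,\ldots,p_m$ of $p$ are the {\em observables}, and $G\in\R^{n\times m}$ is the {\em $G$-matrix}.
\end{definition}

We call these solutions $(x(t),y(t))$ of~\eqref{eq:lift}, on these time intervals, the {\em lifted solutions}. Note that they are not required to satisfy $y(t)=p(x(t))$ for $t\neq0$.

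\begin{definition}[Visible observables and reduced visible form]
The observable $p_j$ is {\em visible} if the $j$th column of $G$ is nonzero, and {\em hidden} otherwise. The number of visible observables is denoted by $m_v$. A super-linearization is in {\em reduced visible form} if its visible observables are linearly independent and $p$ has no constant or linear term.
\end{definition}

Our goal is the following result.

\begin{theorem}[{Belabbas~\cite[Theorem~3]{belabbas}}]\label{th:main}
If $(f,g)$ has a super-linearization, then it has one in reduced visible form. The rank of the $G$-matrix of any super-linearization in reduced visible form equals the minimum of $m_v$ over all super-linearizations of $(f,g)$.
\end{theorem}

We prove it in a more explicit form. Set
$$
N:=\operatorname{span}\{\hat f_1,\ldots,\hat f_n\}\subset C^\infty(\R^n)
\qquad\mbox{and}\qquad r:=\dim N.
$$

\begin{theorem}\label{th:r}
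Consider any super-linearization of $(f,g)$, with $m$ observables.
\begin{enumerate}
\item[(i)] It satisfies $r\le\rank G\le m_v$. If it is in reduced visible form, then $\rank G=r$.
\item[(ii)] The system $(f,g)$ also has a super-linearization in reduced visible form with $m$ observables, exactly $r$ of which are visible.
\end{enumerate}
\end{theorem}

\section{Proof of the main results}

\subsection{Proof of Theorem~\ref{th:r}}

Along a lifted solution, \eqref{eq:sys} and~\eqref{eq:lift} give two expressions for $\dot x$, so that
\begin{equation}\label{eq:compare}
f(x)+ug(x)=Ax+Gy+Bu+D.
\end{equation}
Evaluate this at $t=0$ for the constant controls $u=0$ and $u=1$. Since $x_0$ is arbitrary, we obtain
\begin{equation}\label{eq:form}
f(x)=Ax+Gp(x)+D\quad\mbox{and}\quad g(x)=B\qquad\mbox{for all }x\in\R^n.
\end{equation}
Taking nonlinear parts in~\eqref{eq:form} gives
\begin{equation}\label{eq:hat}
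\hat f=G\hat p.
\end{equation}
Substituting~\eqref{eq:form} into~\eqref{eq:compare} gives, along every lifted solution,
\begin{equation}\label{eq:Gy}
Gy(t)=Gp(x(t))
\end{equation}
for almost every $t$, and hence for every $t$ by continuity.

\begin{proof}[Proof of (i)]
By~\eqref{eq:hat}, the linear map $c\mapsto c\hat p$ sends the $i$th row of $G$ to $\hat f_i$, so it maps the row space of $G$ onto $N$. Thus $r\le\rank G$. Moreover, $\rank G\le m_v$ because $G$ has $m_v$ nonzero columns.

Every $c$ in the row space of $G$ has $c_j=0$ whenever $p_j$ is hidden. In reduced visible form, we therefore have $c\hat p=cp=\sum_{j:\,p_j\text{ visible}}c_jp_j$, which vanishes only if $c=0$. The map is then also injective on the row space, and $\rank G=r$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $q:\R^n\to\R^r$ consist of $r$ entries of $\hat f$ that form a basis of $N$, and write $\hat f=Vq$ with $V\in\R^{n\times r}$. Let $W\in\R^{r\times m}$ consist of the corresponding rows of $G$, so that $W\hat p=q$ by~\eqref{eq:hat}. The rows of $W$ are linearly independent because the entries of $q$ are. They are thus the first $r$ rows of an invertible matrix $P\in\R^{m\times m}$. Set
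$$
p':=P\hat p\qquad\mbox{and}\qquad y':=P\big(y-p(0)-dp(0)x\big).
$$

Consider any lifted solution. Then $y'(0)=p'(x_0)$. Since $Wy=Wp(x)$ along it by~\eqref{eq:Gy}, the first $r$ entries of $y'$ are
$$
W\big(y-p(0)-dp(0)x\big)=W\hat p(x)=q(x).
$$
As $f(x)=df(0)x+Vq(x)+f(0)$ and $g=B$, equation~\eqref{eq:sys} now reads
\begin{equation}\label{eq:newx}
\dot x=df(0)x+\begin{bmatrix}V&0\end{bmatrix}y'+Bu+f(0).
\end{equation}
By~\eqref{eq:lift}, the derivative $\dot y'=P(\dot y-dp(0)\dot x)$ is an affine function of $(x,y,u)$. Substituting $y=P^{-1}y'+p(0)+dp(0)x$ in it, we get
\begin{equation}\label{eq:newy}
\dot y'=H'x+M'y'+C'u+E',
\end{equation}
with constant coefficients that depend neither on $x_0$ nor on $u$.

Hence $(x(t),y'(t))$ is the unique solution of the affine system \eqref{eq:newx}--\eqref{eq:newy} starting at $(x_0,p'(x_0))$. This system is therefore a super-linearization of $(f,g)$, with observables $p'$ and $G$-matrix $\begin{bmatrix}V&0\end{bmatrix}$. Only its first $r$ observables can be visible, and by (i) all of them are. They are the entries of $W\hat p=q$, so they are linearly independent. Finally, $p'=P\hat p$ has no constant or linear term.
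\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

By Theorem~\ref{th:r}(ii), there is a super-linearization in reduced visible form with $m_v=r$. By Theorem~\ref{th:r}(i), no super-linearization has $m_v<r$, and every one in reduced visible form has $\rank G=r$. \qed

\section{Summary and outlook}

For a super-linearizable system, the least number of visible observables is the dimension $r$ of the span of the entries of $f(x)-f(0)-df(0)x$. It can thus be computed without knowing any super-linearization. Applying Theorem~\ref{th:r}(ii) with the smallest possible $m$ shows, in addition, that one super-linearization minimizes both the number of visible observables and the total number of observables.

The step that shortens the proof is~\eqref{eq:newx}. This equation agrees with the old equation for $\dot x$ along lifted solutions, but may differ from it elsewhere in $\R^{n+m}$. That is how the rank of the $G$-matrix can drop although no variable is deleted. For instance, the system $\dot x_1=\dot x_2=x_3^2$, $\dot x_3=x_3$ is super-linearized via $p=(x_3^2,x_3^2)$ by
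$$
\dot x_1=y_1,\quad \dot x_2=y_2,\quad \dot x_3=x_3,\quad \dot y_1=2y_1,\quad \dot y_2=2y_2.
$$
With $q=\hat f_1$ and $P$ the identity, the construction replaces $\dot x_2=y_2$ by $\dot x_2=y_1$, and the rank falls from $2$ to $r=1$.

Whether a super-linearization exists is a separate question, which $r$ does not decide. The scalar system $\dot x=x^2$ also has $r=1$, but it has solutions that escape to infinity in finite time, and so it has no super-linearization. A sufficient condition for polynomial systems without control is given in~\cite{belabbaschen}.

\end{document}
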